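# Lifelong Policy Gradient Learning of Factored Policies in Any Task Order: Near-Optimal Experience and Dictionary Size for Concave Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored lifelong learners write each task's policy as a shared dictionary times coefficients that are frozen when the task ends. We determine, up to logarithmic factors, how much experience and how many dictionary columns this requires when $T$ tasks arrive in an arbitrary order. Policies have $d$ parameters, and the benchmark is a dictionary with $k$ columns. We assume Lipschitz returns that are concave or satisfy a one-point substitute for concavity, and gradient estimates with a bounded second moment in every direction.

Given target returns that the benchmark attains, our polynomial-time learner brings every task within $\varepsilon$ of its target, using $\tilde O(k(d+T)/\varepsilon^2)$ rollouts and $\tilde O(k/\varepsilon^2)$ columns. It never forgets. Without targets, and for $T=\tilde\Omega(k/\varepsilon^2)$, the same budgets match the benchmark's average return to within $\varepsilon$. Both budgets are optimal up to logarithms. In particular, every learner with frozen coefficients and polynomially bounded weights needs $\tilde\Omega(\min\{k/\varepsilon^2,d,T\})$ columns, even if it may rewrite its dictionary after seeing all tasks.

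## 1 Introduction

Policy gradient (PG) methods need a great deal of experience, and an agent that meets many related tasks should not pay the full price each time. LPG-FTW [1] lowers this price by factoring the parameters of task $t$ as $\theta_t=Ls_t$. It trains $s_t$ by PG, freezes it, and then updates the shared dictionary $L$. In experiments it learns quickly and retains earlier tasks.

Its theory explains only part of this behavior. It shows convergence to a stationary point of a quadratic surrogate, assuming i.i.d. task statistics and a mixing condition on the algorithm's own iterates. This leaves three questions:

- Can a factored learner train almost as fast as one that was given the best dictionary?
- Can it reach the global optimum of the true multi-task objective in any task order?
- What does freezing the coefficients cost?

We answer all three for concave Lipschitz returns, with gradient noise bounded in every direction. Each task costs $\tilde O(k/\varepsilon^2)$ rollouts, as it would if the dictionary were known, and discovering the dictionary adds $\tilde O(kd/\varepsilon^2)$ over the whole lifetime. With enough tasks, the globally optimal average return is reached to within $\varepsilon$ in polynomial time. For learners with polynomially bounded weights, freezing the coefficients raises the worst-case number of columns from $k$ to $\tilde\Theta(k/\varepsilon^2)$, provided $d$ and $T$ are at least this large.

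Our method, *lifelong PG with multiplicative weights* (LPG-MW), attains both bounds together and never modifies a column once it is written. It needs no task diversity, no curvature and no uniqueness of optimal policies. The upper bounds also cover a class of non-concave control problems with unrelated dynamics. For general smooth policies we prove a weaker, first-order guarantee.

## 2 Related work

Earlier guarantees for learning a shared linear representation fall into two main groups.

The first group maintains an explicit dictionary. ELLA [2], PG-ELLA [3] and LPG-FTW [1] fit it to quadratic approximations of the tasks. Balcan et al. [4] and Cao et al. [5] try the current dictionary and learn the task from scratch when it fails. The latter use $\tilde O((dk^{1.5}+kT)/\varepsilon)$ examples for noiseless halfspaces with well-spread inputs. Duong et al. [6] reduce lifelong linear bandits to online PCA. The last three methods estimate individual task parameters, which is impossible when a return has flat directions. Wang et al. [7] treat general well-specified function classes through multi-task empirical risk minimization on stored data. They assume known optimal risks, which play the role of our targets.

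The second group relaxes the dictionary to a positive definite matrix [8] and learns that matrix online [9, 10, 11]. We use this relaxation, with matrix multiplicative updates [12, 13]. Trace-norm regret bounds [14, 15] already lead one to expect the rollout count in Theorem 2, and we do not claim that count alone as new. These methods bound average regret. They do not solve every task or produce short frozen coefficients.

Peng and Risteski [16] study frozen coefficients directly. They show that $k$ linear features suffice for realizable, well-conditioned regression, and prove an obstruction for proper learning of nonlinear features. Our lower bound shows an obstruction for linear features too, even for improper learners, once conditioning is dropped. Online PCA [17] also outputs irrevocable coefficients, but observes the vectors it must encode.

Our new ingredients are a certificate extracted from each failed training run, a maximal inequality showing that the policies found along multiplicative updates fit in a small append-only dictionary, and the lower bound for frozen coefficients.

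## 3 Reinforcement learning via policy gradients

A task is a Markov decision process (MDP) with policies $\pi_\theta$, where $\theta$ lies in the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. We write $J(\theta)$ for the expected return. A *rollout* at $\theta$ yields an unbiased estimate $R$ of $J(\theta)$ and an ascent direction $g$, such as the REINFORCE estimate. Each rollout uses fresh randomness.

We bound the second moment of $g$ in each direction separately, so its total variance can be of order $d$. This is why searching fewer directions saves experience.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|y|_D=(y^\top Dy)^{1/2}$. Throughout, $1\le k\le d$, $\varepsilon\in(0,1)$ and $\ell=2\ln(16d)$. Tildes hide logarithmic factors.

## 4 The lifelong learning problem

The agent faces a fixed but arbitrary sequence of tasks with returns $J_1,\dots,J_T$. It knows $k$ and $T$, and it can collect rollouts only on the current task. On leaving task $t$ it commits to coefficients $s_t$. From then on its policy for that task is $Ls_t$, where $L$ is the current dictionary. Coefficients are padded with zeros when columns are added.

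The benchmark is a $k$-dimensional subspace $U$ with reference policies $u_t\in U\cap\mathbb B$, all unknown to the agent. We write $P$ for the orthogonal projection onto $U$, and
$$\Delta_t(\theta)=J_t(u_t)-J_t(\theta)$$
for the shortfall of $\theta$. We count two resources: rollouts, and columns of $L$.

## 5 Lifelong policy gradient learning

LPG-MW uses one object for searching and another for storing. It stores policies in a dictionary $L$ with orthonormal columns. It searches with a positive definite matrix $D=e^M$, starting from $M_0=\ln(k/d)I$. The search set and its support function are
$$\mathcal K_D=\{\theta\in\mathbb B:\ |\theta|_{D^{-1}}\le1\},\qquad h_D(g)=\max_{\theta\in\mathcal K_D}\langle g,\theta\rangle .$$
The cost of searching $\mathcal K_D$ is proportional to $\operatorname{tr}D$, which will stay below $11k\ell$.

A *base run* (Section 5.2) returns a policy $\theta\in\mathcal K_D$ and an averaged direction $g$. From $g$ we compute the *certificate*
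$$y(g)\in\arg\min_y\ \big(|y|_D+|g-y|\big).\tag{1}$$
When a run falls short, its certificate is likely to point in a direction in which $U\cap\mathbb B$ is wider than the search ellipsoid. We then enlarge the ellipsoid in that direction. A term with $y=0$ is read as zero below.

**Algorithm 1: LPG-MW with targets $v_t$.** Set $\alpha=\varepsilon/67$, $N=\lceil19k\ell/\alpha^2\rceil$ and $q=\lceil8\ln(2(T+3d\ell)/\delta)\rceil$. On task $t$, repeat:

1. Make $q$ independent base runs $(\theta_j,g_j)$. Estimate each $J_t(\theta_j)$ to within $\alpha$, with failure probability $e^{-q}$, by median of means.
2. If some estimate is at least $v_t-65\alpha$, call Store$(\theta_j,\alpha)$ for such a $j$ and go to the next task.
3. Otherwise let $y_j=y(g_j)$ and add $X=\dfrac{k}{dq}\displaystyle\sum_{j=1}^q\frac{y_jy_j^\top}{|y_j|_D^2}$ to $M$. Halt if the lifetime number of updates has reached $2d\ell$.

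**Algorithm 2: LPG-MW without targets.** Set $\alpha=\varepsilon/7$, $N=\lceil19k\ell(1+d/T)/\alpha^2\rceil$ and $\rho=k\ell/(\alpha T)$. Tasks are grouped into epochs, each starting from $M=M_0$ and $A=0$. The dictionary is never reset. On the $j$-th task of an epoch:

1. Make one base run $(\theta,g)$ and call Store$(\theta,\alpha\sqrt{T/j})$.
2. Let $y=y(g)$ and $X=\min\{\rho/|y|_D,\ 1/|y|^2\}\,yy^\top$. Add $\operatorname{tr}(DX)$ to $A$, and then add $X$ to $M$.
3. If $A\ge5k\ell$, end the epoch.

**Time complexity.** Both algorithms perform polynomially many eigendecompositions and second-order cone programs of size polynomial in $d$. We treat these standard operations as exact. Apart from the coefficients, they carry $O(d^2)$ numbers between tasks and store no trajectories.

### 5.1 Knowledge base growth

The dictionary starts empty. Store$(\theta,\tau)$ computes the residual $r=\theta-LL^\top\theta$ and appends the column $r/|r|$ if $|r|>\tau$. It then sets $s_t=L^\top\theta$.

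Thus $Ls_t\in\mathbb B$ and $|Ls_t-\theta|\le\tau$. Later columns leave $Ls_t$ unchanged, so there is no forgetting.

### 5.2 Base policy gradient algorithms

#### 5.2.1 Projected gradient

This is the default base run. Let $\theta^1=0$ and $\eta=(N\operatorname{tr}D)^{-1/2}$. For $i=1,\dots,N$, obtain $g^i$ from one rollout at $\theta^i$. Let $\theta^{i+1}$ be the projection of $\theta^i+\eta Dg^i$ onto $\mathcal K_D$ in the norm $|\cdot|_{D^{-1}}$.

Return $g=\frac1N\sum_ig^i$. As the policy, return the average of $\theta^1,\dots,\theta^N$ in case C(i) below, and a uniformly random one of them in case C(ii).

#### 5.2.2 Conditional gradient

For $\beta$-smooth returns, with $\beta\ge1$, we use stochastic Frank–Wolfe [18]. Let $\alpha'=\alpha/5$, $\eta=\alpha'/\beta$ and $\theta^1=0$. In each of $n=\lceil\beta/\alpha'^2\rceil$ steps, average the directions from $\lceil11k\ell/\alpha'^2\rceil$ rollouts at $\theta^i$ to get $g^i$, and set
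$$\theta^{i+1}=(1-\eta)\theta^i+\eta\arg\max_{\theta\in\mathcal K_D}\langle g^i,\theta\rangle .$$
Return a uniformly random one of $\theta^1,\dots,\theta^n$, together with the average direction $g$ from $N$ fresh rollouts at that point.

### 5.3 Connections to LPG-FTW

Both methods use past knowledge during training, and both freeze the coefficients afterwards. After initialization, LPG-FTW searches only the span of $L$. LPG-MW searches every direction, but allows only small movements in most of them. LPG-FTW protects old tasks with quadratic summaries while it rewrites $L$, whereas LPG-MW only appends to $L$. Our upper bounds concern LPG-MW and make no claim about LPG-FTW.

### 5.4 Theoretical guarantees

Complete proofs are in Appendix A. We use the following assumptions.

**A.** Each $J_t$ is 1-Lipschitz on $\mathbb B$. Every rollout has $\operatorname{Var}R\le1$ and $\mathbb E\langle g,w\rangle^2\le1$ for all unit vectors $w$.

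**B.** The reference policies $u_t\in\mathbb B$ lie in a common $k$-dimensional subspace $U$.

**C.** For each task one of the following holds, and the agent knows which.

- (i) $J_t$ is concave, and $\mathbb Eg$ is a supergradient at $\theta$.
- (ii) $u_t$ maximizes $J_t$ on $\mathbb B$, and $\langle\mathbb Eg,u_t-\theta\rangle\ge\Delta_t(\theta)$ at every $\theta\in\mathbb B$.

If the three scales in Assumption A are $\sigma$ instead of 1, replace $\varepsilon$ by $\varepsilon/\sigma$ in the bounds. Condition C(ii) is a version of weak quasi-concavity [19] in which $\mathbb Eg$ need not be the gradient.

**Theorem 1 (every task).** *Assume A–C, and suppose each task comes with a target $v_t\le J_t(u_t)$. Algorithm 1 uses $\tilde O(k(d+T)/\varepsilon^2)$ rollouts and $O(k\ell^3/\varepsilon^2)$ columns. With probability at least $1-\delta$, it completes all tasks with*
$$J_t(Ls_t)\ge v_t-\varepsilon\quad\text{for every }t .$$

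*Proof sketch.* Each update raises $\operatorname{tr}(PM)$ by at least $k/(2d)$ and raises $\operatorname{tr}e^M$ by at most $2k/d$. This can happen only $O(d\log d)$ times. The following lemma bounds the number of columns. ∎

**Lemma 1 (maximal inequality).** *Let $M_1\preceq\dots\preceq M_m$ be symmetric matrices, and let $w_1,\dots,w_m$ be orthonormal. Then*
$$\sum_{i=1}^m w_i^\top e^{M_i}w_i\le(1+\log_2m)^2\operatorname{tr}e^{M_m}.$$

*Proof sketch.* The matrix exponential is not operator monotone, so the search ellipsoids need not be nested. We show instead that the path $e^{M_i/2}$ has bounded quadratic variation, and apply dyadic chaining. ∎

**Theorem 2 (no targets).** *Assume A–C and $T\ge49k\ell/\varepsilon^2$. Algorithm 2 uses $O(k\ell(1+d/T)/\varepsilon^2)$ rollouts on each task and $O(k\ell^3/\varepsilon^2)$ columns in total, and*
$$\mathbb E\,\frac1T\sum_{t=1}^TJ_t(Ls_t)\ \ge\ \frac1T\sum_{t=1}^TJ_t(u_t)-\varepsilon .$$

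*Proof sketch.* Every completed epoch earns a surplus in the regret bound, and this surplus pays for the epoch's rounding errors. The tolerances make the number of columns added in an epoch at most proportional to its length. ∎

Under C(i) the reference policies are arbitrary. Theorem 2 therefore competes with the global maximum of the true multi-task objective over all $k$-column dictionaries, without assuming that the tasks are related.

Without Assumption C, we measure the best first-order gain from moving toward a benchmark policy:
$$\Gamma_t(\theta)=\max_{u\in U\cap\mathbb B}\langle\nabla J_t(\theta),u-\theta\rangle .$$

**Theorem 3 (smooth returns).** *Assume A and $T\ge49k\ell/\varepsilon^2$. Suppose that $\mathbb Eg=\nabla J_t(\theta)$ and that this gradient is $\beta$-Lipschitz, with $\beta\ge1$. Run Algorithm 2 with conditional gradient, dividing the Store tolerances by $3\beta$. It uses $O(k\ell(\beta/\varepsilon^4+d/(T\varepsilon^2)))$ rollouts per task and $O(k\beta^2\ell^3/\varepsilon^2)$ columns. For every fixed $k$-dimensional $U$,*
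$$\mathbb E\,\frac1T\sum_{t=1}^T\Gamma_t(Ls_t)\le\varepsilon .$$

This applies to smooth neural policies. It bounds only an average, and $\Gamma_t$ can be negative. If gradient domination [20] holds in the form $\Delta_t\le\nu\Gamma_t$, the expected average shortfall is at most $\nu\varepsilon$.

Finally, we give a class of MDPs that satisfies C(ii) without any concavity or state coverage. Consider horizon $H$, actions in $\mathbb R^p$, and policies $\pi_\theta(\cdot\mid x)=\mathcal N(\Phi(x)\theta,\varsigma^2I)$. A *widened episode* follows $\pi_\theta$ before a step $\tau$. From step $\tau$ on it plays $\Phi(x_i)\theta+\lambda\xi_i$, with $\xi_i\sim\mathcal N(0,I)$.

**Proposition 1.** *Suppose the optimal policy under entropy regularization at temperature $2\varsigma^2$ is $\pi_u$ for some $u\in\mathbb B$. Let $\kappa>0$ and $\lambda=2\sqrt{\kappa H}$. Suppose that, for all $\theta\in\mathbb B$ and $\tau\in\{0,\dots,H\}$, widened episodes satisfy the following:*

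- *rewards and soft-optimal values are square integrable;*
- *the total reward $\tilde R$ has $\mathbb E\tilde R^4\le R_4^4$;*
- *$\mathbb E|\Phi(x_i)w|^4\le\kappa\,\mathbb E|\Phi(x_i)w|^2$ for every step $i$ and unit vector $w$.*

*Then, with $\tau$ uniform on $\{0,\dots,H-1\}$, the direction*
$$g=\frac H\lambda\,\tilde R\sum_{i\ge\tau}\Phi(x_i)^\top\xi_i$$
*satisfies C(ii). If $R$ is taken from an ordinary episode, Assumption A holds at scale $\sigma=O(R_4(H+\sqrt{\kappa H}/\varsigma))$.*

The feature condition holds with $\kappa=1$ whenever $\|\Phi(x)\|\le1$. The proposition requires no relation between the dynamics of different tasks, but it does require unbounded actions.

## 6 Lower bounds

Both bounds hold for concave tasks whose optimal policies lie in $U$ and whose optimal values are known. Proofs are in Appendix B. The first is a standard application of Assouad's method.

**Theorem 4 (experience).** *Let $\varepsilon\le1/12$ and let $k$ divide $T$. Suppose a learner has expected average shortfall at most $\varepsilon$ on every sequence satisfying A–C. Then on some such sequence it uses at least $k\max\{d,T\}/(512\varepsilon^2)$ rollouts in expectation.*

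The case $k=T=1$ shows that learning a task in isolation costs $\Omega(d/\varepsilon^2)$. For $T\ge d$, LPG-MW is therefore faster than single-task learning by a factor $\tilde\Omega(d/k)$ in the worst case.

**Theorem 5 (frozen coefficients).** *Let $\varepsilon\le1/24$, $d\ge2k$ and $T\ge k$, and put*
$$T_0=k\Big\lfloor\min\Big\{\frac1{(24\varepsilon)^2},\ \frac dk-1,\ \frac Tk\Big\}\Big\rfloor .$$
*There is a distribution over sequences of $T$ concave tasks satisfying A–C with the following property. Consider any learner that sees each $J_t$ in full, fixes $s_t\in\mathbb R^m$ before seeing $J_{t+1}$, and chooses $L\in\mathbb R^{d\times m}$ after the last task. Suppose that $Ls_t\in\mathbb B$, $\|L\|\le B$ and $|s_t|\le B$. If its expected average shortfall is at most $\varepsilon$, then*
$$m\ge\frac{T_0}{300\ln(1+T_0^2B^4)} .$$

*Proof sketch.* Each task hides a random sign, and the next task reveals it. If $s_t$ has small leverage relative to later coefficients, the later tasks force $Ls_t$ to predict this sign. If $s_t$ has small leverage relative to earlier coefficients, $Ls_t$ cannot predict it. When $m$ is small, most coefficients have both properties. ∎

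LPG-MW has $B=1$. Thus, for polynomially bounded weights, replay and arbitrary dictionary updates can save only logarithmic factors over an append-only dictionary in the worst case.

The same construction gives $\tilde\Omega(\min\{k/\varepsilon,d,T\})$ columns for concave quadratic returns, on which the second-order expansions of LPG-FTW are exact. This does not contradict the stationarity results of [1], which assume i.i.d. task statistics.

## Conclusion

Under Assumptions A–C, a factored lifelong learner can train at the rate of a known dictionary, in any task order and without forgetting. It pays $\tilde\Theta(kd/\varepsilon^2)$ additional rollouts. When $d$ and $T$ are large and weights are polynomially bounded, it also needs $\tilde\Theta(k/\varepsilon^2)$ columns.

These are worst-case rates, and well-conditioned tasks can be much cheaper. The guarantee for every task uses known targets, and the guarantee for general smooth policies is only first order. We have not optimized constants or evaluated the algorithms empirically.

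## Appendix A: Proofs of theoretical guarantees

The choice $\ell=2\ln(16d)$ gives
$$\ell\ge5,\qquad1+\log_2d\le\ell,\qquad3d(1+10\ell)\le e^\ell .\tag{A.1}$$

**Proof of Lemma 1.** Let $S_i=e^{M_i/2}$ and $\phi_i=\operatorname{tr}e^{M_i}$ for $i\ge1$. Put $S_0=0$ and $\phi_0=0$. We first show that
$$\|S_j-S_i\|_F^2\le\phi_j-\phi_i\qquad(0\le i<j\le m).\tag{A.2}$$
For $i=0$ this is an equality. For real $a,b$, the inequality $1+(b-a)/2\le e^{(b-a)/2}$ rearranges to
$$(e^{b/2}-e^{a/2})^2\le e^b-e^a-e^a(b-a).$$
Apply this to each eigenvalue $a$ of $M_i$ and each eigenvalue $b$ of $M_j$. Multiply by the squared inner product of the corresponding orthonormal eigenvectors, and sum. The result is
$$\|S_j-S_i\|_F^2\le\phi_j-\phi_i-\operatorname{tr}\big(e^{M_i}(M_j-M_i)\big).$$
The last trace is nonnegative because $M_j\succeq M_i$. This proves (A.2).

We now use the Rademacher–Menshov decomposition. Let $\mathcal I$ be the family of dyadic intervals $(r2^l,(r+1)2^l]\subseteq(0,m]$, with integers $r,l\ge0$. It has $h=1+\lfloor\log_2m\rfloor$ levels. For $I=(i,j]$, put $S_I=S_j-S_i$. Each $(0,i]$ is a disjoint union of at most $h$ members of $\mathcal I$, so
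$$|S_iw_i|^2\le h\sum_{I\in\mathcal I}|S_Iw_i|^2 .$$
Sum over $i$ and use orthonormality. Then apply (A.2), which telescopes on each level:
$$\sum_i|S_iw_i|^2\le h\sum_{I\in\mathcal I}\|S_I\|_F^2\le h^2\phi_m .\qquad∎$$

**Lemma 2 (columns).** *Consider a stretch of calls to Store in which $M$ is nondecreasing, $\operatorname{tr}D\le11k\ell$, and all tolerances are at least $\tau$. At most $11k\ell^3/\tau^2$ columns are appended.*

*Proof.* If $\theta\in\mathcal K_D$ causes the column $w$ to be appended, then $\tau<\langle w,\theta\rangle\le|w|_D$. The appended columns are orthonormal, so there are at most $d$ of them. Apply Lemma 1 and (A.1). ∎

**Lemma 3 (potential).** *If $D=e^M$ and $0\preceq X\preceq I$, then*
$$\operatorname{tr}e^{M+X}\le\operatorname{tr}D+2\operatorname{tr}(DX),\qquad\operatorname{tr}\big(P(M-M_0)\big)\le k\ln\frac{d\operatorname{tr}D}{k}.$$

*Proof.* The Golden–Thompson inequality gives $\operatorname{tr}e^{M+X}\le\operatorname{tr}(e^Me^X)$, and $e^X\preceq I+2X$. The second bound follows from $M\preceq(\ln\operatorname{tr}D)I$. ∎

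**Lemma 4 (certificate).** *The vector $y=y(g)$ satisfies $|y|\le|g|$ and*
$$|Pg|-h_D(g)\le|Py|-|y|_D .$$

*Proof.* The set $\mathcal K_D$ is the intersection of two convex bodies with the origin in their interiors. Their support functions are $|\cdot|$ and $|\cdot|_D$. The support function of the intersection is their infimal convolution, so $h_D(g)=|y|_D+|g-y|$. The displayed inequality now follows from $|Pg|\le|Py|+|g-y|$.

If $|y|>|g|$, then $|y|^2>\langle g,y\rangle$. Shrinking $y$ slightly would then decrease both terms of (1), a contradiction. ∎

**Lemma 5 (base run).** *Assume A–C, $\operatorname{tr}D\le11k\ell$ and $N\ge19k\ell/\alpha^2$. Conditionally on the past, a projected gradient run satisfies:*

*(a) $\mathbb E\big[\Delta_t(\theta)-|Pg|+h_D(g)\big]\le2\alpha$ and $\mathbb E|g|^2\le2+2d/N$;*

*(b) with probability at least $3/4$, either $\Delta_t(\theta)\le64\alpha$ or $|Pg|>h_D(g)$.*

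*Proof.* The online gradient bound [21], in the norm $|\cdot|_{D^{-1}}$, holds on every sample path:
$$h_D(g)-\frac1N\sum_i\langle g^i,\theta^i\rangle\le\frac1{2\eta N}+\frac\eta{2N}\sum_i|g^i|_D^2=:Z_1 .$$
Assumption A gives $\mathbb E|g^i|_D^2\le\operatorname{tr}D$, so $\mathbb EZ_1\le\sqrt{\operatorname{tr}D/N}$.

Let $\bar g^i$ be the conditional mean of $g^i$, and put
$$Z_2=\Big|\frac1N\sum_i\langle\bar g^i-g^i,u_t-\theta^i\rangle\Big| .$$
The summands are martingale differences with variance at most 4, so $\mathbb EZ_2\le2/\sqrt N$. Hence $Z=Z_1+Z_2$ has $\mathbb EZ\le(\sqrt{11k\ell}+2)/\sqrt N\le\alpha$.

Both cases of Assumption C give $\Delta_t(\theta^i)\le\langle\bar g^i,u_t-\theta^i\rangle$. Since $\langle g,u_t\rangle\le|Pg|$,
$$\bar\Delta:=\frac1N\sum_i\Delta_t(\theta^i)\le|Pg|-h_D(g)+Z .\tag{A.3}$$
In case C(i), $\Delta_t(\theta)\le\bar\Delta$. In case C(ii), $\Delta_t(\theta)$ is nonnegative and has mean $\bar\Delta$ given the rollouts. This proves the first part of (a). For the second part, write $g$ as the average of the $\bar g^i$, which has norm at most 1, plus a martingale average with second moment at most $d/N$.

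For (b), Markov's inequality shows that each of the events $Z\le8\alpha$ and $\Delta_t(\theta)\le8\max\{\bar\Delta,0\}$ has probability at least $7/8$. If both hold and $|Pg|\le h_D(g)$, then (A.3) gives $\Delta_t(\theta)\le64\alpha$. ∎

**Proof of Theorem 1.** Since $M\succeq M_0$ and $M_0$ is a multiple of the identity, $D\succeq(k/d)I$. Every update therefore has $0\preceq X\preceq I$ and $\operatorname{tr}(DX)\le k/d$. The algorithm makes at most $\lceil2d\ell\rceil\le3d\ell$ updates, so Lemma 3 gives
$$\operatorname{tr}D\le k(1+6\ell)\le11k\ell$$
throughout. By Lemma 2 there are at most $11k\ell^3/\alpha^2$ columns.

There are at most $T+3d\ell$ passes through step 1. Each median-of-means estimate takes $O(q/\alpha^2)$ rollouts, so each pass takes $O(q(k\ell+q)/\alpha^2)$. This proves both resource bounds.

Call a pass *good* if all its estimates are accurate and at least half of its runs satisfy the alternative in Lemma 5(b). By Hoeffding's inequality, a pass fails to be good with conditional probability at most $qe^{-q}+e^{-q/8}\le2e^{-q/8}$. So all passes are good with probability at least $1-\delta$. Assume this event.

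If a pass ends in an update, every one of its policies has $J_t(\theta_j)<v_t-64\alpha$, and so $\Delta_t(\theta_j)>64\alpha$. At least half of the runs therefore have $|Pg_j|>h_D(g_j)$. By Lemma 4 these runs have $|Py_j|>|y_j|_D$, which gives $\operatorname{tr}(PX)\ge k/(2d)$. After $b$ updates, Lemma 3 and (A.1) yield
$$\frac{bk}{2d}\le k\ln\big(d(1+6\ell)\big)<k\ell .$$
Thus $b<2d\ell$, and the algorithm never halts early. An accepted policy has return at least $v_t-66\alpha$, and storing it loses at most $\alpha$ more. ∎

**Proof of Theorem 2.** We first show that every update satisfies
$$|Pg|-h_D(g)\le\frac{\operatorname{tr}(PX)-\operatorname{tr}(DX)}{2\rho}+\frac\rho2|g|^2 .\tag{A.4}$$
By Lemma 4 it suffices to bound $|Py|-|y|_D$, and we may assume $y\ne0$. Write $X=c\,yy^\top$.

- If $c=\rho/|y|_D$, the fraction in (A.4) equals $(|Py|^2-|y|_D^2)/(2|y|_D)$, which is at least $|Py|-|y|_D$.
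- Otherwise $c=1/|y|^2\le\rho/|y|_D$. Then $|Py|\le c|Py|^2/(2\rho)+\rho|y|^2/2$ and $|y|_D\ge c|y|_D^2/(2\rho)$. Together with $|y|\le|g|$, these give (A.4).

Now consider an epoch with $T_e$ tasks. At each base run $A<5k\ell$, so Lemma 3 gives $\operatorname{tr}D\le k(1+10\ell)\le11k\ell$. Each $X$ has rank at most one and norm at most one, so the last update at most triples the trace. Lemma 3 and (A.1) then give $\sum\operatorname{tr}(PX)\le k\ell$ over the epoch.

The return lost to Store during the epoch is at most
$$\sum_{j\le T_e}\alpha\sqrt{T/j}\le2\alpha T=2k\ell/\rho .$$
Add this to the sum of the fractions in (A.4). With $A$ at its final value, the total is at most
$$\frac{k\ell-A}{2\rho}+\frac{2k\ell}\rho=\frac{5k\ell-A}{2\rho}.$$
This is nonpositive for each completed epoch, and at most $\frac52\alpha T$ for the last epoch.

Summing over epochs and applying Lemma 5(a) gives
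$$\mathbb E\,\frac1T\sum_t\Delta_t(Ls_t)\le2\alpha+\rho\Big(1+\frac dN\Big)+\frac52\alpha .$$
The condition on $T$ gives $\rho\le\alpha$, and the choice of $N$ gives $\rho d/N\le\alpha$. So the right side is at most $7\alpha=\varepsilon$.

Finally, all tolerances in an epoch are at least $\alpha\sqrt{T/T_e}$. By Lemma 2 the epoch appends at most $11k\ell^3T_e/(\alpha^2T)$ columns. The total is at most $11k\ell^3/\alpha^2$. ∎

**Proof of Theorem 3.** The function $\Gamma_t(\theta)=|P\nabla J_t(\theta)|-\langle\nabla J_t(\theta),\theta\rangle$ is $3\beta$-Lipschitz. With the smaller tolerances, the preceding proof therefore applies to $\Gamma_t$ in place of $\Delta_t$, and the column bound grows by a factor $9\beta^2$. It remains to prove Lemma 5(a) for $\Gamma_t$ and the conditional gradient run.

Let $G(\theta)=h_D(\nabla J_t(\theta))-\langle\nabla J_t(\theta),\theta\rangle$ and $e_i=|g^i-\nabla J_t(\theta^i)|_D$. Then $\mathbb Ee_i\le\alpha'$. Smoothness gives
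$$J_t(\theta^{i+1})\ge J_t(\theta^i)+\eta\big(G(\theta^i)-2e_i\big)-2\beta\eta^2 .$$
The total increase from $\theta^1=0$ is at most 1. The returned iterate therefore satisfies
$$\mathbb EG(\theta)\le\frac1{\eta n}+2\alpha'+2\beta\eta\le5\alpha'=\alpha .$$
With $e=g-\nabla J_t(\theta)$, we have
$$\Gamma_t(\theta)-|Pg|+h_D(g)\le G(\theta)+|Pe|+|e|_D .$$
The last two terms have total expectation at most $(\sqrt k+\sqrt{11k\ell})/\sqrt N\le\alpha$. Also $\mathbb E|g|^2\le1+d/N$. The rollout count follows from Section 5.2.2. ∎

**Proof of Proposition 1.** We combine soft Bellman consistency [22] with a random switching time, as in interactive imitation learning [23]. Let $V$ be the soft-optimal value function, with time included in the state and $V(x_H)=0$. Since $\pi_u$ is soft-optimal, there is a constant $c$ with
$$\mathbb E[r_i+V(x_{i+1})\mid x_i,a_i]=V(x_i)+c-|a_i-\Phi(x_i)u|^2 .$$
Under any behavior, the total reward therefore equals
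$$V(x_0)+Hc-\sum_i|a_i-\Phi(x_i)u|^2+\sum_im_i,\tag{A.5}$$
where $m_i$ has mean zero given the history up to and including $a_i$.

Put $z_i=\Phi(x_i)(u-\theta)$. Taking expectations in (A.5) gives
$$J(u)-J(\theta)=\mathbb E_{\pi_\theta}\sum_i|z_i|^2\ge0 .$$

For a widened episode with $\tau$ fixed, let $S=\sum_{i\ge\tau}\langle z_i,\xi_i\rangle$ and $Y=\sum_{i\ge\tau}|z_i|^2$. Then $\mathbb ES^2=\mathbb EY$. The feature condition and $|u-\theta|\le2$ give $\mathbb EY^2\le4\kappa H\,\mathbb EY=\lambda^2\mathbb EY$.

From step $\tau$ on, the squared terms in (A.5) contribute $-\lambda^2\sum_{i\ge\tau}|\xi_i|^2+2\lambda S-Y$. The martingale $S$ is uncorrelated with everything before step $\tau$ and with every $m_i$. By Gaussian symmetry it is also uncorrelated with every $|\xi_i|^2$. Hence, by Cauchy–Schwarz,
$$\mathbb E[\tilde RS]=2\lambda\,\mathbb EY-\mathbb E[YS]\ge\lambda\,\mathbb EY\ge\lambda\,\mathbb E_{\pi_\theta}|z_\tau|^2 .$$
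Averaging over $\tau$ gives $\langle\mathbb Eg,u-\theta\rangle\ge J(u)-J(\theta)$, which is C(ii).

For a unit vector $w$, the feature condition implies $\mathbb E|\Phi(x_i)w|^2\le\kappa$ and $\mathbb E|\Phi(x_i)w|^4\le\kappa^2$. Burkholder's inequality bounds the fourth moment of $\sum_{i\ge\tau}\langle\Phi(x_i)w,\xi_i\rangle$ by $O(\kappa^2H^2)$. Cauchy–Schwarz then gives $\mathbb E\langle g,w\rangle^2=O(H^2R_4^2)$.

The case $\tau=H$ gives $\mathbb ER^2\le R_4^2$. Finally, the trajectory densities $p,p'$ of $\pi_\theta,\pi_{\theta'}$ satisfy
$$\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\,\|\,p')\le\frac{\kappa H|\theta-\theta'|^2}{2\varsigma^2}.$$
By Cauchy–Schwarz, $|J(\theta)-J(\theta')|\le R_4\sqrt{2\kappa H}\,|\theta-\theta'|/\varsigma$. ∎

## Appendix B: Proofs of lower bounds

**Proof of Theorem 4.** For $m\le d$, let $a$ be uniform on $\{\pm m^{-1/2}\}^m$, padded with zeros. Consider the one-step task in which action $\theta$ earns $\langle g,\theta\rangle$, where $g\sim\mathcal N(8\varepsilon a,I/2)$ is revealed afterwards. It satisfies A and C(i). Its optimal policy is $a$, and its optimal value is $8\varepsilon$.

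Suppose a group of tasks shares $a$, and the learner spends $\bar n$ rollouts on the group in expectation. Flipping one sign of $a$ changes the law of a rollout by KL divergence $256\varepsilon^2/m$. By the chain rule and the inequalities of Pinsker and Jensen, the total variation distance between the two transcripts is at most $\sqrt{128\varepsilon^2\bar n/m}$ on average over the prior. Each sign of any output $\theta$ is therefore wrong with probability at least $\frac12(1-\sqrt{128\varepsilon^2\bar n/m})$.

The shortfall is $8\varepsilon(1-\langle a,\theta\rangle)\ge4\varepsilon|a-\theta|^2$. Its expectation is thus at least
$$2\varepsilon\Big(1-\sqrt{128\varepsilon^2\bar n/m}\Big).$$
Take groups of equal size with independent vectors $a$. By Jensen's inequality, an average shortfall of at most $\varepsilon$ requires at least $m/(512\varepsilon^2)$ rollouts per group on average. Use either $T$ groups with $m=k$, or $k$ groups with $m=d$. Both choices satisfy Assumption B. ∎

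Shortfalls on these tasks are at most $16\varepsilon$. The bound therefore also applies to the guarantee of Theorem 1, at accuracy $\varepsilon/2$ and with $\delta\le1/32$.

**Proof of Theorem 5.**

*The tasks.* Let $n=T_0/k$ and $\omega=n^{-1/2}$, so that $\omega\ge24\varepsilon$. We use $k+T_0\le d$ coordinates of $\theta$, written $z(\theta)\in\mathbb R^k$ and $y(\theta)\in\mathbb R^{T_0}$. Fix a map $b:\{1,\dots,T_0\}\to\{1,\dots,k\}$ that takes each value $n$ times. Draw independent uniform signs $x_1,\dots,x_{T_0}$, and define
$$r_j(\theta)=y_j-\omega x_jz_{b(j)},\qquad f_t(\theta)=\Big(\sum_{j<t}r_j(\theta)^2+(y_t-\omega/2)^2\Big)^{1/2},\qquad J_t=-f_t/2 .$$

Each $f_t$ is the norm of an affine map whose linear part has norm at most $\sqrt2$. So A and C(i) hold, with exact values and supergradients as rollouts. The function $J_t$ depends only on $x_1,\dots,x_{t-1}$.

Let $U$ be the $k$-dimensional subspace on which all the $r_j$ and all unused coordinates vanish. Its point $u_t$ with $z=\frac12x_te_{b(t)}$ has $|u_t|^2=1/2$ and $f_t(u_t)=0$. So B holds, and $u_t$ is optimal.

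Present each task $\lfloor T/T_0\rfloor$ times in a row, and fill the remaining positions with $J\equiv0$. The repeated tasks occupy at least half of the sequence. Let $s_t$ now denote the average of the learner's coefficients over the copies of task $t$, and put $\theta_t=Ls_t\in\mathbb B$. By convexity of $f_t$,
$$\mathbb E\sum_{t\le T_0}f_t(\theta_t)\le4\varepsilon T_0 .\tag{B.1}$$
The sign $x_t$ is independent of $(s_1,\dots,s_t,x_1,\dots,x_{t-1})$. Define
$$p_t=x_t\,z_{b(t)}(\theta_t),\qquad\lambda=\omega^2/B^2,\qquad\Xi=m\ln(1+T_0^2B^4).$$
We bound $\sum_tp_t$ from above and from below.

*Forward in time.* This is the self-normalized argument of [24], taken in expectation. Let
$$V_t=\lambda I+\sum_{j\le t}s_js_j^\top,\qquad Z_t=\sum_{j\le t}x_js_je_{b(j)}^\top,\qquad Q_t=\operatorname{tr}(Z_t^\top V_t^{-1}Z_t).$$
When $Q_t$ is expanded, the cross term in $x_t$ has mean zero. Since $V_t\succeq V_{t-1}$,
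$$\mathbb EQ_t\le\mathbb EQ_{t-1}+\mathbb E\,s_t^\top V_t^{-1}s_t\le\mathbb EQ_{t-1}+\mathbb E\ln\frac{\det V_t}{\det V_{t-1}} .$$
Hence $\mathbb EQ_{T_0}\le m\ln(1+T_0B^2/\lambda)\le\Xi$.

Let $L_z$ consist of the $k$ rows of $L$ that produce $z$. Then $\sum_tp_t=\operatorname{tr}(L_zZ_{T_0})$, and
$$\operatorname{tr}(L_zV_{T_0}L_z^\top)=\lambda\|L_z\|_F^2+\sum_t|z(\theta_t)|^2\le2T_0 .$$
Cauchy–Schwarz holds on every sample path, however $L$ was chosen. With Jensen's inequality it gives
$$\mathbb E\sum_tp_t\le\sqrt{2T_0\Xi}.\tag{B.2}$$

*Backward in time.* This step is deterministic. Let $\mathcal G=\{t:f_t(\theta_t)\le\omega\}$. Write $r_t(Ls)=\langle a_t,s\rangle$, where $|a_t|^2\le2B^2$. Define
$$W_t=\lambda I+\sum_{j\in\mathcal G,\ j>t}s_js_j^\top,\qquad E_t=a_t^\top W_ta_t,\qquad\gamma_t=s_t^\top W_t^{-1}s_t .$$
By Cauchy–Schwarz, $r_t(\theta_t)^2\le E_t\gamma_t$. Exchanging the order of summation gives
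$$\sum_tE_t\le2T_0\omega^2+\sum_{j\in\mathcal G}\sum_{t<j}r_t(\theta_j)^2\le3T_0\omega^2 .$$
Telescoping determinants from $t=T_0$ downwards gives
$$\sum_{t\in\mathcal G}\min\{\gamma_t,1\}\le2\sum_{t\in\mathcal G}\ln(1+\gamma_t)\le2\Xi .$$

We always have $\frac12-p_t\le\frac32$, and also the identity
$$r_t(\theta_t)=\big(y_t(\theta_t)-\omega/2\big)+\omega\big(\tfrac12-p_t\big).$$
There are three cases.

- If $t\notin\mathcal G$, then $\frac12-p_t\le\frac32f_t(\theta_t)/\omega$.
- If $t\in\mathcal G$ and $\gamma_t>1$, then $\frac12-p_t\le\frac32\min\{\gamma_t,1\}$.
- If $t\in\mathcal G$ and $\gamma_t\le1$, then $\frac12-p_t\le\big(f_t(\theta_t)+\sqrt{E_t\gamma_t}\big)/\omega$.

Summing, and applying Cauchy–Schwarz to the last case, gives
$$\frac{T_0}2-\sum_tp_t\le\frac3{2\omega}\sum_tf_t(\theta_t)+3\Xi+\sqrt{6T_0\Xi}.\tag{B.3}$$

*Combining the bounds.* Take expectations in (B.3), and use (B.1), (B.2) and $\omega\ge24\varepsilon$. With $\chi=\Xi/T_0$, this gives
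$$\tfrac14\le3\chi+(\sqrt2+\sqrt6)\sqrt\chi .$$
The inequality fails for $\chi\le1/300$, which proves the theorem. ∎

For the quadratic variant in Section 6, take $J_t=-f_t^2/6$, which is 1-Lipschitz on $\mathbb B$. By Jensen's inequality, (B.1) then holds with $\sqrt{12\varepsilon}$ in place of $4\varepsilon$. The rest of the proof is unchanged, with $n$ of order $\min\{1/\varepsilon,d/k,T/k\}$.
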